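\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\homo}[1]{\mathbf{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{trace}

\title{On the smallest semidefinite representations\\ of plane quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note studies the smallest size of a linear matrix inequality
whose projection is the convex hull of a bounded plane quartic.
Real symmetric matrices of size 6, or Hermitian matrices of size 4,
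always suffice. When the region bounded by the quartic is connected,
the sizes drop to 4 and 3, and both are then optimal if the quartic is
irreducible of positive genus. For a smooth quartic, the smallest
Hermitian size is 3 if the region is connected and 4 if it is not.
Representations of minimal size are written down for the Fermat quartic
and the water drop.
\end{abstract}

\begin{center}\small
{\bf Keywords}\\[1em]
semidefinite programming; extension complexity; plane quartics;
del Pezzo surfaces
\end{center}

\section{Introduction}

The cost of optimizing over a projected linear matrix inequality (LMI)
depends heavily on the size of its matrices. For convex hulls of plane
quartics, Henrion \cite{henrion} gave a representation of size 3 in the
rational case, and studied a moment relaxation of size 6 which is exact
for some quartics and not for others. Scheiderer later proved that the
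closed convex hull of any curve has a semidefinite representation
\cite{s18}, and that in the plane blocks of size 2 are enough \cite{s21}.
These results do not bound the total size, and for moment relaxations
the size is unbounded already in genus one \cite{s11}. This note asks
how small the matrices can be for a quartic.

Let $p(x)$ be a real polynomial of degree 4 in $x=(x_1,x_2)$.
We assume throughout that the curve $\cC=\{x\in\R^2 : p(x)=0\}$ is
bounded, and we choose the sign of $p$ so that the region
\[
\cR=\{x\in\R^2 : p(x)\geq 0\}
\]
is bounded too. We also assume that
\[
\cP=\conv\cC=\conv\cR
\]
has non-empty interior. Polynomials are identified with their
homogenizations in $\homo{x}=(x_0,x_1,x_2)$, and $X$ denotes the complex
projective curve $p=0$. The words smooth, irreducible and (geometric)
genus refer to $X$. If $X$ is smooth, it has no real point at infinity,
and $\cC$ consists of two nested ovals or of at most four non-nested
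ovals. Then $\cR$ is connected exactly when there is one oval or two
nested ovals.

For $\K=\R$ or $\C$, a representation of size $n$ over $\K$ is an identity
\[
\cP=\Big\{x\in\R^2 : \exists\, y\in\R^m :\;
F_0+x_1F_1+x_2F_2+\sum_{j=1}^m y_jG_j\succeq 0\Big\}
\]
with $n$-by-$n$ Hermitian matrices over $\K$. The number $m$ of liftings
is arbitrary. Let $n_\K(\cP)$ be the smallest such $n$, also known as
the real or complex semidefinite extension complexity. Clearly
$n_\C(\cP)\leq n_\R(\cP)$.

\begin{theorem}\label{main}
Under the above assumptions:
\begin{enumerate}
\item[(a)] $n_\R(\cP)\leq 6$ and $n_\C(\cP)\leq 4$.
\item[(b)] If $\cR$ is connected, then $n_\R(\cP)\leq 4$ and
$n_\C(\cP)\leq 3$. If in addition $X$ is irreducible, then
$n_\C(\cP)=3$, and $n_\R(\cP)$ equals $3$ in genus zero and $4$ in
positive genus.
\item[(c)] If $X$ is smooth and $\cR$ is not connected, then
$n_\C(\cP)=4$.
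\end{enumerate}
\end{theorem}

So the smallest Hermitian size of a smooth quartic is decided by its
topology. The explanation lies in the surface $w^2=p(x)$, which is
rational over $\R$ exactly when $\cR$ is connected. A parametrization
of this surface gives the small LMIs of Section \ref{connected}.
Conversely, in Section \ref{lower} we show that a Hermitian LMI of
size 3 cannot exist without such a parametrization. The classical facts
on curves and surfaces that we use are listed in the appendix as
(A1)--(A4).

\section{Factorizations}

Let $\cF$ be the cone of affine functions that are non-negative on
$\cP$. The two lemmas of this section hold for any compact convex
semialgebraic set with non-empty interior. The first is the
factorization theorem of Gouveia, Parrilo and Thomas \cite{gpt}.
The second follows from a rescaling argument as in \cite{bdp,fgprt}.
We include proofs that cover both fields.

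\begin{lemma}\label{factor}
$n_\K(\cP)\leq n$ if and only if there are $n$-by-$n$ matrices
$A(x)\succeq0$, $B(f)\succeq0$ over $\K$ such that
\begin{equation}\label{fac}
f(x)=\tr A(x)B(f),\qquad x\in\cP,\ f\in\cF.
\end{equation}
The maps $A$ and $B$ can be chosen semialgebraic.
\end{lemma}

\begin{proof}
Restrict a representing LMI to the affine hull of its feasible set and
remove the common kernel of its matrices. The resulting LMI
$F(x,y)\succeq 0$ is strictly feasible. By semidefinite duality, each
$f\in\cF$ with a zero in $\cP$ equals $\tr F(x,y)B(f)$ for some
$B(f)\succeq0$. Such functions generate $\cF$, since two opposite ones
add up to a positive constant. Take $A(x)=F(x,y)$ with $y$ feasible.
Both choices can be made semialgebraically.

Conversely, let $L$ be the affine hull of the pairs $(x,A(x))$.
Identity (\ref{fac}) extends to $L$, so $\cP$ is the projection of
$\{(x,A)\in L : A\succeq0\}$.
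\end{proof}

If a linear form $s(\homo{x})$ is positive on $\cP$, we can divide
$A(x)$ by $s(1,x)$. Hence $n_\K(\cP)$ does not change when we pass to
the affine chart $s=1$.

\begin{lemma}\label{limit}
If $\cP_k\to\cP$ in the Hausdorff metric and $n_\K(\cP_k)\leq n$ for all
$k$, then $n_\K(\cP)\leq n$.
\end{lemma}

\begin{proof}
Take a factorization of $\cP_k$. Compress all matrices to the sum of the
ranges of the $B(f)$, which makes $A$ bounded, and then to the sum of the
ranges of the $A(x)$. On the closed convex hull of the pairs $(x,A(x))$,
the determinant has a positive maximum at some $(\bar x,\bar A)$.
After a congruence, $\bar A$ is the identity. Optimality then gives
$\tr A(x)\leq n$, and (\ref{fac}) gives $\tr B(f)=f(\bar x)$.
Pad with zeros to obtain factors $A_k,B_k$ of size $n$.

For $x\in\cP$ and $f\in\cF$ choose $x^k\in\cP_k$ with $x^k\to x$, and
$f^k\geq0$ on $\cP_k$ with $f^k\to f$. The sequences $A_k(x^k)$ and
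$B_k(f^k)$ are bounded, and their limits along one fixed free
ultrafilter satisfy (\ref{fac}).
\end{proof}

\section{Connected quartics}\label{connected}

Let $U$ be a real symmetric 2-by-2 matrix, $b',b''\in\R^2$,
$b=b'+ib''$ and $c\in\R$. Then
\begin{equation}\label{realcomplex}
\begin{bmatrix} U & b\\ b^* & c\end{bmatrix}\succeq0
\quad\Longleftrightarrow\quad
\exists\, V :\ \tr V=c,\quad
\begin{bmatrix} U & [\,b'\ b''\,]\\ [\,b'\ b''\,]^T & V\end{bmatrix}\succeq0,
\end{equation}
where $V$ is real symmetric of size 2. Indeed, by Schur complements both
sides say that $U\succeq0$, that $b',b''$ lie in its range, and that
$c\geq b'^TU^+b'+b''^TU^+b''$, with $U^+$ the pseudo-inverse.

We identify a quadratic form $q$ with its symmetric matrix.

\begin{lemma}\label{quadric}
Let $q,q_0,q_1,q_2$ be quadratic forms on $\R^4$. Suppose that $q_0>0$ on
$\{u\neq0 : q(u)=0\}$, and that $(q_1/q_0,q_2/q_0)$ maps this set onto
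$\cR$. Then
\begin{equation}\label{lmi4}
\cP=\{(\tr q_1Y,\ \tr q_2Y) :\ Y\succeq0,\ \tr qY=0,\ \tr q_0Y=1\},
\end{equation}
so $n_\R(\cP)\leq4$. If the four forms have a common non-real zero in
$\PP^3$, then $n_\C(\cP)\leq3$.
\end{lemma}

\begin{proof}
The right side is convex and contains $\cR$. For the converse we use the
rank-one decomposition of \cite{sz}. Write a feasible $Y$ as $WW^T$.
The matrix $W^TqW$ has trace zero, so after multiplying $W$ on the right
by an orthogonal matrix its diagonal is zero. Then $Y$ is a sum of
matrices $uu^T$ with $q(u)=0$, and its image is a convex combination of
points of $\cR$ with weights $q_0(u)$.

A real change of coordinates moves a common non-real zero to
$(0,0,1,i)$. The lower right 2-by-2 block of each form is then a multiple
of the identity. So (\ref{lmi4}) involves the corresponding block of $Y$
only through its trace and the constraint $Y\succeq0$, and
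(\ref{realcomplex}) applies.
\end{proof}

\begin{lemma}\label{upper}
If $\cR$ is connected, then $n_\R(\cP)\leq4$ and $n_\C(\cP)\leq3$.
\end{lemma}

\begin{proof}
Assume first that $X$ is smooth, and let $S$ be the del Pezzo surface
$w^2=p(\homo{x})$. Its real locus is the compact surface $w^2=p(x)$ in
$\R^3$, so it is orientable, and it is connected because $\cR$ is.
By (A2), $S$ is the blow-up of a smooth real quadric $q=0$ in $\PP^3$ at
three pairs of non-real points. The anticanonical sections of such a
blow-up are the quadratic forms, modulo $q$, that vanish at the six
points. Hence $x_0,x_1,x_2$ correspond to three real forms $q_0,q_1,q_2$
of this kind. The blow-up does not change the real locus. So the real
quadric is mapped onto $\cR$, and $q_0$ has no zero on it. As the real
quadric is connected, we may change the sign of all $q_j$ to make $q_0$
positive there. Now apply Lemma \ref{quadric}.

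In general, choose $\rho$ so that $g=\rho^4-x_1^4-x_2^4$ is positive on
$\cR$. For all small $\varepsilon>0$ the quartic $p+\varepsilon g$ is
smooth, because $g$ is. Its region
\begin{equation}\label{smoothing}
\cR_\varepsilon=\{p+\varepsilon g\geq0\}=\{g>0,\ p/g\geq-\varepsilon\}
\end{equation}
is compact and decreases to $\cR$ as $\varepsilon\to0$. Every component
of $\cR_\varepsilon$ contains a local maximum of $p/g$. This function has
finitely many critical values, so none lies in $[-\varepsilon,0)$ when
$\varepsilon$ is small. Hence every component meets $\cR$, and
$\cR_\varepsilon$ is connected. Lemma \ref{limit} concludes the proof.
\end{proof}

\section{Arbitrary quartics}

When $\cR$ is not connected we use an equation in terms of four
bitangents. Such equations are classical, see Zeuthen \cite{zeuthen} and
\cite{psv}. We need to control the signs, so we give a proof.

\begin{lemma}\label{bitangents}
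If $X$ is smooth and $\cR$ is not connected, then
$p=T_1T_2T_3T_4-Q^2$ with a real quadratic form $Q$ and real linear forms
$T_j$ that are non-negative on $\cR$.
\end{lemma}

\begin{proof}
The ovals are not nested. Suppose that $\cP$ is the convex hull of a
single oval $O$, and take $x$ inside another oval. Since $O$ is
connected, $x$ lies on a segment with both ends on $O$, by the
Fenchel--Bunt theorem. As $x$ is outside $O$, each of the two half-lines
from $x$ along this segment meets $O$ at least twice, counting
multiplicities. The line also meets the other oval twice, which
contradicts B\'ezout's theorem.

So $\partial\cP$ meets at least two ovals, and $\partial\cP\setminus\cC$
has at least two components. They contain no extreme point, so they are
segments. They span two distinct bitangents $T_1=0$ and $T_2=0$, with
$T_1,T_2\geq0$ on $\cR$. On each of these lines $-p$ is the square of a
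real quadratic form. The common point of the lines is not on $X$, since
both would be tangent there. Choose the two square roots to agree at this
point and extend them to a quadratic form $Q$. Then $p=T_1T_2G-Q^2$ for
some quadratic form $G$, and for every real $\lambda$,
\begin{equation}\label{pencil}
p=T_1T_2G_\lambda-(Q+\lambda T_1T_2)^2,\qquad
G_\lambda=G+2\lambda Q+\lambda^2T_1T_2 .
\end{equation}

In coordinates $(T_1,T_2,Z)$ we have $c=Q(0,0,1)\neq0$, and we choose
the sign of $Q$ so that $c<0$. As $\lambda\to\pm\infty$,
\[
G_\lambda\big(T_1/|\lambda|,\,T_2/|\lambda|,\,Z/\sqrt{|\lambda|}\big)
\longrightarrow T_1T_2\pm2cZ^2 .
\]
Thus $\det G_\lambda$ changes sign and has a largest real zero
$\lambda_1$. For $\lambda>\lambda_1$ the form $G_\lambda$ has one
positive and two negative eigenvalues.

Let $\Omega=\{(1,x): p(x)>0\}$. By (\ref{pencil}), $T_1$, $T_2$ and all
$G_\lambda$ are positive on $\Omega$. For $a,b\in\Omega$ the number
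$a^TG_\lambda b$ is positive for large $\lambda$. It cannot vanish for
$\lambda>\lambda_1$, as $G_\lambda$ would then have two positive
eigenvalues. Hence $a^TG_{\lambda_1}b\geq0$. The singular form
$G_{\lambda_1}$ has exactly one positive eigenvalue, so it is a product
$T_3T_4$ of real linear forms. These have the same non-zero sign at each
point of $\Omega$, and the inequality
$T_3(a)T_4(b)+T_4(a)T_3(b)\geq0$ shows that this sign does not depend on
the point. We take it positive. Since $\cR$ is the closure of $\{p>0\}$,
the lemma follows from (\ref{pencil}).
\end{proof}

\begin{lemma}\label{all}
In all cases $n_\R(\cP)\leq6$ and $n_\C(\cP)\leq4$.
\end{lemma}

\begin{proof}
By (\ref{smoothing}) and Lemmas \ref{limit} and \ref{upper}, we may
assume that Lemma \ref{bitangents} applies. We may also assume that any
three of the $T_j$ are independent. Indeed, under a small change of the
$T_j$ the curve stays smooth and its ovals move continuously. The $T_j$
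cannot vanish where $p>0$, so they stay positive on each component of
$\{p>0\}$, and Lemma \ref{limit} applies again.

The linear relation among the $T_j$ has non-zero coefficients, not all of
one sign. After reordering and positive rescaling it reads
$T_1+T_2=T_3+T_4=2s$ or $T_1+T_2+T_3=T_4=s$. The form $s$ so defined is
positive on $\cR$, hence $p<0$ on the real line $s=0$. In suitable
coordinates on the chart $s=1$ we have $p=h-Q^2$ and $\cR\subset\Pi$,
where
\[
\begin{array}{lll}
h=(1-x_1^2)(1-x_2^2), & \Pi=[-1,1]^2 & \mbox{(square), or}\\
h=x_1x_2(1-x_1-x_2), & \Pi=\{x_1,x_2\geq0,\ x_1+x_2\leq1\} & \mbox{(triangle).}
\end{array}
\]
Since $p<0$ at infinity, the quadratic part $Q_2$ of $Q$ is definite, and
we take it positive. For the square we even have $Q_2(x)>|x_1x_2|$ for
$x\neq0$. Put $\tilde Q=Q+x_1x_2$ for the square and $\tilde Q=Q$ for the
triangle. In both cases $\tilde Q=l_1^2+l_2^2+\kappa$ with $l_1,l_2$
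affine and $\kappa$ constant. Define, respectively,
\[
E(x,z)=\begin{bmatrix}1&x_1&x_2\\x_1&1&z\\x_2&z&1\end{bmatrix}
\quad\mbox{or}\quad
E(x,z)=\begin{bmatrix}1&x_1&x_2\\x_1&x_1&iz\\x_2&-iz&x_2\end{bmatrix}.
\]
By a Schur complement, $E(x,z)\succeq0$ means that $x\in\Pi$ and
$(z-x_1x_2)^2\leq h$, respectively $z^2\leq h$. Therefore
\[
\cP':=\{x\in\Pi : Q\leq\sqrt h\}
=\{x : \exists z :\ E(x,z)\succeq0,\ z\geq\tilde Q(x)\}
\]
is compact and convex, and it contains $\cR$.

Suppose that an extreme point $x$ of $\cP'$ is not in $\cR$. Then
$Q(x)<-\sqrt{h(x)}\leq0$, so $\cP'$ and $\Pi$ agree near $x$, and $x$ is
a vertex of $\Pi$. Prolong a side of $\Pi$ beyond $x$. On this half-line
$h=0$ and $Q\to+\infty$, so it contains a zero of $p$ outside $\Pi$,
which is impossible. Hence $\cP'=\cP$.

The constraint $z\geq\tilde Q$ is equivalent to each of
\[
\begin{bmatrix}1&l_1+il_2\\ l_1-il_2&z-\kappa\end{bmatrix}\succeq0,\qquad
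\begin{bmatrix}1&0&l_1\\0&1&l_2\\l_1&l_2&z-\kappa\end{bmatrix}\succeq0 .
\]
Two LMIs with upper left entry 1 can share this entry:
\[
\begin{bmatrix}1&a^*\\a&M\end{bmatrix}\succeq0,\
\begin{bmatrix}1&b^*\\b&N\end{bmatrix}\succeq0
\quad\Longleftrightarrow\quad
\exists\,W:\ \begin{bmatrix}1&a^*&b^*\\a&M&W\\b&W^*&N\end{bmatrix}\succeq0,
\]
as the choice $W=ab^*$ shows. Over $\C$ this gives size $3+2-1=4$.
Over $\R$ it gives size $3+3-1=5$ for the square. For the triangle we
first apply (\ref{realcomplex}) to $E$, and obtain size $4+3-1=6$.
\end{proof}

\section{Lower bounds}\label{lower}

In this section $X$ is irreducible of positive genus, so it has at most
two singular points. If $\cP$ were a polygon, all its vertices would be
singular points of $X$. So $\cP$ has infinitely many extreme points, and
they contain a smooth arc of $\cC$. Parametrize this arc by an analytic
semialgebraic map $\homo{x}(t)\in\R^3$ on an interval, which we shrink
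freely. Let $\homo{f}(t)\in\R^3$ be the coefficients of the tangent,
signed so that it belongs to $\cF$. It traces an arc of the dual curve
$X^*$, which is birational to $X$.

Let $(a,b)$ stand for $(\homo{x},\homo{f})$ or $(\homo{f},\homo{x})$, and
accordingly let $(X_a,X_b)$ be $(X,X^*)$ or $(X^*,X)$. A {\em model in}
$\K^n$ is an identity
\begin{equation}\label{model}
b(s)^Ta(t)=v(t)^*N(s)\,v(t)\qquad\mbox{for all } s,t,
\end{equation}
where $v(t)\in\K^n$ is analytic and semialgebraic, and $N(s)\succeq0$ has
entries in $\K$. Taking $s=t$ gives $N(t)v(t)=0$.

{\em If $n_\K(\cP)\leq3$, there is a model in $\K^3$.} Indeed, the factors
of $\homo{x}(t)$ and $\homo{f}(t)$ in Lemma \ref{factor} are non-zero and
their product is zero. So one of them has rank one on a subinterval, and
we write it as $v(t)v(t)^*$.

Given a model, let $\cN$ be the real space of Hermitian forms on $\K^n$
that vanish at all $v(t)$. Choose a basis $b(s_1),b(s_2),b(s_3)$ of $\R^3$
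and define a linear matrix $H$ by $H(b(s_j))=N(s_j)$. Then
\begin{equation}\label{H}
c^Ta(t)=v(t)^*H(c)\,v(t)\quad(c\in\R^3),\qquad N(s)-H(b(s))\in\cN .
\end{equation}
Call the model {\em linear} if $N(s)=H'(b(s))$ for some linear matrix
$H'$.

\begin{lemma}\label{real}
If there is a linear model in $\K^n$, then $X_b$ is hyperbolic and has
degree at most $n$. There is no model in $\R^3$, and hence
$n_\R(\cP)\geq4$.
\end{lemma}

\begin{proof}
Compress a linear model to the sum of the ranges of the $N(s)$. Then some
sum $c$ of vectors $b(s)$ satisfies $H'(c)\succ0$. So $\det H'$ is a
non-zero form of degree at most $n$, with only real zeros on the real
lines through $c$. It vanishes on $X_b$, because $N(s)v(s)=0$, and
$v(s)\neq0$ by (\ref{model}).

Consider a model in $\R^3$. If $\cN\neq0$, then $v(t)$ moves on a conic
or a line, and (\ref{H}) makes $X_a$ rational, which it is not.
If $\cN=0$, the model is linear and $X_b$ has degree at most 3. Having
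positive genus, $X_b$ is a smooth cubic, and its dual $X_a$ has degree 6.
But one of the two curves is a quartic.
\end{proof}

In Lemmas \ref{reduction}--\ref{dual} we assume that $X$ is smooth, that
$\cR$ is not connected, and that there is a model in $\C^3$. Together
they show that these assumptions are contradictory. By (A1), $X$ is not
hyperbolic and $X^*$ has degree 12. So Lemma \ref{real} shows that
\begin{equation}\label{nolinear}
\mbox{there is no linear model in $\K^n$ with $n\leq4$.}
\end{equation}

\begin{lemma}\label{reduction}
The space $\cN$ contains a non-zero singular form. For any such form
$N_1$, after a linear change of coordinates and multiplication of $v(t)$
by a function of modulus one,
\begin{equation}\label{subst}
N_1(v)=\mathrm{Im}(v_1\bar v_2),\qquad
v(t)=(u_1,\ u_2,\ u_3+iu_4),\quad u=u(t)\in\R^4 .
\end{equation}
The Zariski closure $\Gamma\subset\PP^3$ of the arc $u(t)$ is an
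irreducible non-planar curve of genus at least 3. It lies on a unique
quadric $\cQ=\{q=0\}$. We have $\dim\cN=2$, and substitution
(\ref{subst}) maps $\cN$ onto $\R q$.
\end{lemma}

\begin{proof}
By (\ref{nolinear}), $\cN\neq0$. Suppose that $\cN$ contains no non-zero
singular form. A real binary cubic has a real zero, so $\cN=\R N_0$ with
$\det N_0\neq0$, and $N(s)=H(b(s))+z(s)N_0$. Since $N(s)v(s)=0$ and
$v(s)^*N_0v(s)=0$, we have
$\det(N(s)+\varepsilon N_0)=O(\varepsilon^2)$. So $z(s)$ is a multiple
root of the cubic $\det(H(b)+zN_0)$ at $b=b(s)$. A cubic has at most one
multiple root, so $z$ is a rational function on the cone over $X_b$,
homogeneous of degree one. If $X_b=X$, then $z$ is a linear form by (A3).
If $X_b=X^*$, the discriminant of the cubic is a form of degree 6 in $b$
that vanishes on an irreducible curve of degree 12, so it is zero. Then
$\det(H(b)+zN_0)$ has a repeated linear factor, and again $z$ is a linear
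form. Both cases contradict (\ref{nolinear}).

The vectors $v(t)$ do not lie in a complex subspace of dimension two.
Otherwise a factor of modulus one would make one of their two coordinates
real, giving a model in $\R^3$. So a non-zero singular $N_1\in\cN$ is
indefinite of rank two, and equals $\mathrm{Im}(v_1\bar v_2)$ in suitable
coordinates. Then a common factor of modulus one makes $v_1(t)$ and
$v_2(t)$ real, which is (\ref{subst}).

This substitution turns Hermitian forms into real quadratic forms in $u$,
preserves positive semidefiniteness, and has kernel $\R N_1$. We get a
model in $\R^4$, which would be linear if $\cN=\R N_1$. So $\cN$ yields a
non-zero form $q$ vanishing on $\Gamma$. The curve $\Gamma$ is irreducible
because $u(t)$ is analytic, and non-planar because there is no model in
$\R^3$. By (\ref{H}) it dominates $X_a$, so its genus is at least 3.
A non-planar irreducible curve on two distinct quadrics has degree at
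most 4 and genus at most 1. So $\cQ$ is unique, and $\dim\cN=2$.
\end{proof}

If possible, we choose $N_1$ so that all forms of $\cN$ take the value
zero on its kernel. From now on $H$ and $N(s)$ denote the real forms in
$u$ obtained by substitution, so that
\begin{equation}\label{z}
N(s)=H(b(s))+z(s)\,q .
\end{equation}
The form $q$ has rank 3 or 4, and $\cQ$ has smooth real points, so $\cQ$
is rational over $\R$. Define a real rational map $\varphi$ from $\cQ$ to
$\PP^2$ by $c^T\varphi(u)=u^TH(c)u$. It sends $u(t)$ to $a(t)$. It is
dominant, because a rational surface does not dominate a curve of genus 3.
The pull-back of the line $b(t)$ is cut out on $\cQ$ by $N(t)$, whose
differential vanishes at $u(t)$. Therefore $\varphi$ is ramified along
$\Gamma$.

Resolve $\varphi$ to a morphism from a smooth complex projective surface
$\Sigma$ with canonical class $K$, and keep the name $\Gamma$ for the
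strict transform. The preimage $D$ of a general line is smooth and
irreducible by Bertini's theorem. It is birational to a component of the
intersection of $\cQ$ with another quadric, so its genus $g(D)$ is at
most 1. The degree of $\varphi$ is $d=D^2\leq8$. The ramification divisor
is effective, has class $K+3D$, and contains $\Gamma$. Let $e$ be the
degree of $\Gamma\to X_a$.

\begin{lemma}\label{primal}
The case $X_a=X$ is impossible.
\end{lemma}

\begin{proof}
Contract $(-1)$-curves $E$ with $D\cdot E=0$ until none is left; the map
$\varphi$ remains a morphism. We claim that $K+D$ is nef. If not, (A4)
leaves two cases. In the first, $\Sigma$ is a $\PP^1$-bundle with $D$ as a
section. Then $K+3D$ has degree one on the fibres, so $\Gamma$ is a fibre
or a section. In the second, $\Sigma=\PP^2$ and $K+3D$ has degree at
most 3. In both cases $\Gamma$ has genus at most 1, which is false.

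So $K+D$ is nef, while $(K+D)\cdot D=2g(D)-2\leq0$. By the Hodge index
theorem $K+D$ is numerically trivial. The ramification divisor is thus
numerically $2D$, and
\begin{equation}\label{ram}
4e=D\cdot\Gamma\leq 2D^2=2d .
\end{equation}
The adjunction and Hurwitz formulas give
$\Gamma^2-4e\geq2g(\Gamma)-2\geq4e$. Using the Hodge index theorem again,
\[
16e^2=(D\cdot\Gamma)^2\geq D^2\,\Gamma^2\geq8de .
\]
Hence $d=2e$ and equality holds in (\ref{ram}). This means that the
ramification divisor consists of $\Gamma$, with multiplicity one, and of
curves contracted by $\varphi$.

Outside $X$ and a finite set, $\varphi$ is therefore a connected unramified
covering, and a small loop around $X$ acts on its sheets as an involution.
By (A1) this loop generates the fundamental group. So $d=2$, and the real
function field of $\cQ$ is a quadratic extension of $\R(x_1,x_2)$ branched
exactly along $X$. In other words $\cQ$ is birational, over $\R$ and over
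the plane, to $w^2=p$ or to $w^2=-p$.

Take two distinct tangents $\homo{f}(s)$, $\homo{f}(s')$. Their product is
non-negative on the image of the real points of $\cQ$, by (\ref{z}) and
$N\succeq0$. It is negative on a non-empty open set outside $\cP$, where
$p<0$. This excludes $w^2=-p$. So the surface $w^2=p$ is rational over
$\R$, and its real locus is connected by (A2). Then its image $\cR$ is
connected, a contradiction.
\end{proof}

\begin{lemma}\label{dual}
The case $X_a=X^*$ is impossible.
\end{lemma}

\begin{proof}
Now $b=\homo{x}$. We have
\[
12e=D\cdot\Gamma\leq D\cdot(K+3D)=2g(D)-2+2d\leq16,
\]
so $e=1$, and the point $u\in\Gamma$ is a rational function of the point
$\homo{x}\in X$. The equation $(H(\homo{x})+zq)u=0$, where $qu\neq0$ in
general, shows that $z$ is a rational function on the cone over $X$,
homogeneous of degree one. It is a root of $\det(H(\homo{x})+zq)$. If $q$
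has rank 4, then $z$ is linear by (A3), contrary to (\ref{nolinear}).

So $q$ has rank 3. Like every form obtained by (\ref{subst}), it can be
written as
\[
\alpha(u_3^2+u_4^2)+u_3\,l(u_1,u_2)+u_4\,l'(u_1,u_2)+r(u_1,u_2)
\]
with $l,l'$ linear and $r$ quadratic. We may make real linear changes of
$(v_1,v_2)$, rescale $v_3$, and add to $v_3$ a complex combination of
$v_1,v_2$. Suppose that $\alpha\neq0$, so that some form of $\cN$ is
non-zero on the kernel of $N_1$. Completing the square makes $q$ a multiple
of $u_3^2+u_4^2-u_1^2$. Then $\cN$ is spanned by $N_1$ and the singular
form $|v_3|^2-|v_1|^2$, and both vanish at the kernel vector $(0,1,0)$ of
the latter. This contradicts our choice of $N_1$.

Thus $\alpha=0$. As $q$ has rank 3, the forms $l,l'$ span a space of
dimension one, and the allowed changes make $q$ a multiple of
$u_2^2-u_1u_3$. At the point $u=(1,\tau,\tau^2,\eta)$ of $\cQ$, the form
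$H(\homo{x})$ takes the value
\begin{equation}\label{cone}
\ell\,(\eta^2+\tau^4)+2\eta\,(m_0+m_1\tau)+n_3\tau^3+n_2\tau^2+n_1\tau+n_0,
\end{equation}
where $\ell,m_j,n_j$ are real linear forms in $\homo{x}$. For
$\homo{x}=\homo{x}(t)$ this is non-negative for all real $\tau,\eta$, and
zero at the point $u(t)$. If $\ell=0$, non-negativity forces $m_0=m_1=0$,
and $\varphi$ is not dominant. So $\ell\neq0$. Minimizing over $\eta$ shows
that the rational function $\tau=u_2/u_1$ on $X$ satisfies
\begin{equation}\label{tau}
\ell\,(\ell\tau^4+n_3\tau^3+n_2\tau^2+n_1\tau+n_0)-(m_0+m_1\tau)^2=0 .
\end{equation}
Multiplied by $\ell^2$, this is a monic equation for $\ell\tau$, so
$\ell\tau$ is a linear form by (A3). The function $\tau$ is not constant,
since $\Gamma$ is not planar. Hence there are affine coordinates
$(\tau,y)$ on the chart $\ell=1$.

In these coordinates the left side of (\ref{tau}) is a polynomial of degree
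at most 2 in $y$ that vanishes on $X$. The equation of a smooth quartic has
degree at least 3 in $y$, since otherwise the point at infinity of the
$y$-axis is singular. So this polynomial is zero. Its coefficient of $y^2$
shows that $m_0,m_1$ do not depend on $y$. Its coefficient of $y$ then
shows the same for $n_0,\ldots,n_3$. So the coefficients of (\ref{cone})
depend on only two of the three coordinates of $\homo{x}$, and $\varphi$
maps $\cQ$ into a line, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}:}
Part (a) is Lemma \ref{all}, and part (c) follows from (a) and Lemmas
\ref{reduction}--\ref{dual}. The upper bounds in (b) are Lemma \ref{upper},
and the real lower bound in positive genus is Lemma \ref{real}. Positive
semidefinite matrices of size 2 form a Lorentz cone, so $n_\C(\cP)\leq2$
only if $\cP$ is an ellipse, which does not happen for irreducible $X$.
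Finally, let $X$ have genus zero and let $\cR$ be connected. Then $\cC$ is
infinite, and a real rational parametrization covers all its non-isolated
points. An isolated point of $\cC$ lies in the interior of $\cR$, so it is
not needed in the convex hull. The Hankel representation of
\cite[Lemma 7]{henrion} gives $n_\R(\cP)\leq3$. \hfill$\Box$

\section{Examples}

In the first two examples $u=(1,t,\xi,\eta)$, and quadratic forms in $u$
are written in dehomogenized form.

\subsection{Fermat}

For the TV screen $p=1-x_1^4-x_2^4$, both representations in
\cite{henrion} have size 6. Take the sphere $q=1-t^2-\xi^2-\eta^2$ and
\[
q_0=\sqrt2+\xi+t\eta,\qquad q_1=\eta-t\xi,\qquad q_2=1-t^2+\sqrt2\,\xi .
\]
On the sphere $|\xi+t\eta|\leq\sqrt{1-t^4}$, so $q_0>0$. Expanding gives
\[
(1+t^2)(q_1^2+q_2^2)+2\sqrt2\,t\,q_1q_2-(1-t^2)q_0^2=-(1+t^4)\,q .
\]
Hence the circle at height $t\in(-1,1)$ is mapped projectively onto the
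ellipse
\[
(1+t^2)(x_1^2+x_2^2)+2\sqrt2\,t\,x_1x_2=1-t^2,
\]
and the poles are mapped to the origin. As an equation in $t$, this has
discriminant $4p(x)$, and its real roots lie in $[-1,1]$. So the image of
the sphere is $\cR$. By Lemma \ref{quadric}, $x_1^4+x_2^4\leq1$ if and only
if there is $y\in\R^6$ such that
{\small
\[
\begin{bmatrix}
y_1 & y_4 & y_2 & x_1+y_3\\
y_4 & y_1+\sqrt2y_2-x_2 & y_3 & 1-\sqrt2y_1-y_2\\
y_2 & y_3 & y_6 & y_5\\
x_1+y_3 & 1-\sqrt2y_1-y_2 & y_5 & x_2-\sqrt2y_2-y_6
\end{bmatrix}\succeq0 .
\]}%
Equivalence (\ref{realcomplex}) eliminates $y_5,y_6$ and leaves a Hermitian
LMI of size 3 with 4 liftings. Both sizes are minimal.

\subsection{Water drop}

The quartic $p=-x_1^2-x_2^3-(x_1^2+x_2^2)^2$ has genus two and a cusp on
$\partial\cP$. It is noted in \cite{henrion} that no moment relaxation is
exact for it, and finding an exact representation is left open there.
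Existence follows from \cite{s18}. Here is one of minimal size.

Let $\rho\approx0.424$ be the real root of $\rho^3+\rho=1/2$, and let
$\beta=\sqrt{4+3\rho^2}$. Take the sphere
$q=t^2+(\xi-\rho)^2+\eta^2-\rho^2$ and
\[
q_0=1+\rho^2-t^2+\rho\xi-\beta\eta,\qquad q_1=-t\xi,\qquad q_2=-\xi .
\]
For fixed $t$ and $z$, the line $q_0=z\xi$ meets the circle $q=0$ in the
$(\xi,\eta)$-plane if and only if the quantity
\[
(1+2\rho^2-t^2-\rho z)^2-(\rho^2-t^2)\big((\rho-z)^2+\beta^2\big)
=t^2z^2-z+(1+t^2)^2
\]
is non-positive. Taking $z=0$ shows that $q_0$ has no zero on the sphere,
so it is positive there. For $z\neq0$ the quantity equals $-z^4p(x)$ at
$x=-(t,1)/z$. The only point of $\cR$ with $x_2=0$ is the origin, which is
the image of the only point of the sphere with $\xi=0$. So the sphere is
mapped onto $\cR$, and (\ref{lmi4}) is a real representation of size 4 with
6 liftings. By Lemma \ref{real} there is none of size 3.

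\subsection{Two ovals}

Let $p=c-(x_1^2-1)^2-x_2^4$, which is smooth for $c>0$, $c\neq1$. For $c>1$
there is one oval, and $n_\C(\cP)=3$. For $0<c<1$ there are two, and
$n_\C(\cP)=4$. The oval splits at the origin, an interior point of $\cP$,
and the convex hull varies continuously through $c=1$.

\section{Conclusion}

For bounded quartics we have found the smallest Hermitian size whenever
the curve is smooth, and the smallest real size whenever it is irreducible
and bounds a connected region. For a smooth quartic with disconnected
region we only obtain $4\leq n_\R(\cP)\leq6$, and the exact value remains
open. A real factorization of size 4 can have both factors of rank two
along the boundary, and then the method of Section \ref{lower} does not
apply.

Lower bounds from the degree of the algebraic boundary were given by Fawzi
and Safey El Din \cite{fs}, and Sinn and Sturmfels \cite{ss} described the
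boundaries produced by generic LMIs of given size. The real lower bound of
Lemma \ref{real} is in the same spirit. Theorem \ref{main}(c) needs more
than degrees, since all smooth quartics have the same degree, class and
genus. Exact sizes are known for Euclidean balls \cite{ls}. For polytopes,
the smallest possible Hermitian lifts are studied in \cite{bgt}, and real
lifts of size 4 in \cite{bhardwaj}, where curves of rank-one factors also
play a role.

Our upper bounds are particular to degree four. For a smooth curve of even
degree at least six the surface $w^2=p$ is not rational, even over $\C$, so
small representations would have to come from another construction.

\section*{Appendix}

We use the following known results, together with the theorems of B\'ezout
and Bertini, the Hurwitz and adjunction formulas, and the Hodge index
theorem \cite{hartshorne}.

\medskip\noindent{\bf (A1)}
The dual of a smooth plane curve of degree $k$ has degree $k(k-1)$. A smooth
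quartic $X$ has genus 3. The fundamental group of $\PP^2(\C)\setminus X$ is
cyclic and generated by a small loop around $X$ \cite{zariski}, and removing
finitely many points does not change it. A real plane curve is hyperbolic if
there is a real point off the curve such that all real lines through it meet
the curve only in real points. The real locus of a smooth hyperbolic quartic
consists of two nested ovals \cite{hv}.

\medskip\noindent{\bf (A2)}
For a smooth quartic, the double plane $w^2=p(\homo{x})$ is a del Pezzo
surface of degree 2, and $x_0,x_1,x_2$ are a basis of its anticanonical
sections. A real del Pezzo surface of degree $k$ whose real locus is
non-empty, connected and orientable is the blow-up of a smooth real quadric
in $\PP^3$ at $(8-k)/2$ pairs of conjugate non-real points. This is part of
Comessatti's classification, see \cite[Theorems 1.9 and 2.2, Lemmas 1.16 and
3.2]{kollar}. A smooth projective surface that is rational over $\R$ has
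connected real locus \cite[Corollary 3.6]{kollar}.

\medskip\noindent{\bf (A3)}
Let $z$ be a rational function on the cone over a smooth plane quartic $X$,
homogeneous of degree one. If $z$ satisfies a monic equation whose
coefficients are polynomials in $\homo{x}$, then $z$ is a linear form.
Indeed, $z$ is then a section of $\mathcal{O}_X(1)$ without poles, and all
such sections come from the plane. The form is real if $z$ is real on a real
arc.

\medskip\noindent{\bf (A4)}
A divisor on a smooth complex projective surface $\Sigma$ is nef if it has
non-negative degree on every curve; it then has non-negative square. Let $D$
be nef with $D^2>0$, and suppose that $K+D$ is not nef. By the cone theorem
\cite[Theorem 1.4]{kollar}, there is a curve $E$ with $(K+D)\cdot E<0$ which
is a $(-1)$-curve, a fibre of a $\PP^1$-bundle structure on $\Sigma$, or a
line in $\Sigma=\PP^2$. Accordingly $D\cdot E=0$, $D\cdot E=1$, or
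$D\cdot E\leq2$.

\end{document}
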